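# Learning Ordered Tier-based Processes with Recoverable Derivations

Claude

*Autonomous unpublished manuscript*

## Abstract

Burness and McMullin (2021a) learn several tier-based processes at once by requiring them to be independent, and ask whether efficient learning survives interaction. We study ordered cascades of length-preserving tier-based processes whose number, order, directions, tiers and intermediate forms are all hidden. Suppose that each process consults one tier symbol per target, and that the underlying and surface values of a segment determine its derivation. We give a polynomial-time learner that makes $O(mn^5)$ mistakes on any sequence of input-output pairs, where $m$ is the number of processes and $n$ the size of the alphabet. Feeding, bleeding, counterfeeding and counterbleeding may be mixed freely. A polynomial bound also holds when segments have several derivations, provided that no process can see the difference and each choice between two outputs depends on boundedly many tier symbols. The learner identifies the function, not the original list of rules. Conversely, assume that one-way functions exist, and let the graph of segment changes range over a class closed under subgraphs and disjoint unions. Cascades that consult one tier symbol per target in each process are then efficiently PAC learnable exactly when no graph in the class has two walks with the same endpoints.

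**Keywords:** long-distance phonology; tiers; rule ordering; opacity; Duke-of-York derivations; mistake bounds

## 1. Introduction

A long-distance dependency often becomes local once irrelevant segments are erased. This observation underlies the Tier-based Strictly Local languages (Heinz et al., 2011) and the corresponding functions, and it leaves the learner with the task of discovering which segments to erase. Burness and McMullin (2019) solved that task for total output-oriented functions with one tier and a window of size 2, and later improved the running time (Burness and McMullin, 2021b). Burness and McMullin (2021a) extended the solution to the *strongly target-specified* functions, where every input symbol has a single tier of its own. They close with an interaction of two processes in Samala that lies outside this class, and ask whether an input symbol can depend on several tiers without loss of efficient learnability.

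The classical account of interaction is that processes apply in order, each to the result of the one before (Chomsky and Halle, 1968). A process may then create or destroy the context of a later one (*feeding* and *bleeding*), or apply too late to do so (*counterfeeding* and *counterbleeding*). Kiparsky (1971) proposed that opaque interactions, typically the latter two, are hard to learn; see Baković (2011) for a survey. Johnson (1984) gave a discovery procedure for a restricted kind of ordered rules, and the learning of particular interactions has been studied by simulation (Nazarov and Pater, 2017; Prickett and Jarosz, 2021). Many opaque interactions of *local* processes are Input Strictly Local and hence learnable (Chandlee et al., 2014, 2018).

None of this work gives a polynomial guarantee for ordered long-distance processes with unknown tiers. Nor does the general learner for subsequential functions (Oncina et al., 1993). The transducer of a cascade can be exponentially larger than its list of rules, and a cascade with long-distance processes in both directions need not be subsequential at all.

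This paper gives such a guarantee and identifies where it stops. All processes are length-preserving, so that inputs and outputs are aligned. We prove the following.

1. **Learnability** (Theorem 13). Call a cascade *overt* if the underlying and surface values of a segment determine how every process sees that segment. Its *width* bounds the number of tier symbols that bear on any one choice between two outputs. Overt cascades of any fixed width are learnable in polynomial time, with polynomially many mistakes, from arbitrary examples. The number of processes and the number of tiers affecting one input symbol are unrestricted. Samala is overt and has width 2.

2. **A dichotomy** (Theorem 17). Draw an edge from $a$ to $b$ for each process that can change $a$ into $b$, and let this graph range over a class closed under subgraphs and disjoint unions. For processes that consult one tier symbol per target, there are just two cases. If walks are always determined by their endpoints, the cascades are efficiently learnable. Otherwise they are as hard to learn as arbitrary Boolean circuits.

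3. **Both conditions matter** (Proposition 18). Three rules containing a single change $A \to B \to A$ that conditions another process are already as hard to learn as DNF formulas. So are overt cascades of unbounded width.

A change $A \to B \to A$ is a *Duke-of-York derivation* (Pullum, 1976). McCarthy (2003) distinguishes *vacuous* cases from *feeding* cases, in which $B$ conditions another process, and argues that the feeding cases are unattested (but see Rasin, 2019). Our results separate the two computationally.

Several ingredients come from earlier work. Stating contexts over underlying-surface pairs is the idea of two-level phonology (Koskenniemi, 1983), and Hao and Bowers (2019) place such pairs on a tier. That pairwise classifiers can simulate a tree of classifiers is known from multiclass learning (Daniely et al., 2012). Our treatment of a single choice extends the tier-shrinking strategy of Burness and McMullin (2019), and our method of postponing choices resembles constraint demotion (Tesar and Smolensky, 1998). Hierarchies of concepts can also be learned layer by layer when all their labels are supplied (see Daniely, 2026). Here the intermediate forms are not supplied, and the main step is to show that an output not yet ruled out can take their place.

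Section 2 fixes notation and the learning criteria. Section 3 defines cascades, and Section 4 defines the subclasses to be learned. Section 5 treats a single choice between two outputs, and Section 6 assembles these choices into the learner. Section 7 proves the hardness results, and Section 8 concludes.

## 2. Preliminaries

Let $\Delta$ be a linearly ordered alphabet of $n \geq 2$ segments, and let $\Sigma \subseteq \Delta$ contain those that may occur in inputs. The empty string is $\lambda$, and $w[j]$ is the $j$th symbol of $w$. The string $\mathtt{pref}^d(w)$ consists of the first $d$ symbols of $w$, or all of $w$ if it is shorter. The two *sides* of position $j$ are read outward from it:

$$\mathtt{side}_L(w,j) = w[j-1]\cdots w[1], \qquad \mathtt{side}_R(w,j) = w[j+1]\cdots w[|w|].$$

A *colouring* $\chi$ maps each symbol of an alphabet to a colour or to $\lambda$, and applies to strings symbol by symbol. Its *tier* is the set of symbols not mapped to $\lambda$. The usual tier projection gives each tier symbol its own colour. Coarser colourings record that a process attends only to some feature of the symbols on its tier.

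Every function $f$ below satisfies $|f(w)| = |w|$. Deletion and insertion can be represented with a null segment if the data show where the nulls are. Inputs come from a *lexicon* $W \subseteq \Sigma^*$, which is arbitrary, possibly infinite, and unknown to the learner. An *example* is a pair $(w, f(w))$ with $w \in W$. The learner knows $\Sigma$ and $\Delta$.

Our main criterion is that of Littlestone (1988). The learner repeatedly receives some $w \in W$, predicts an output, and is then shown $f(w)$. It has *mistake bound* $M$ if it predicts wrongly at most $M$ times, whatever the sequence of inputs.

For hardness we use a criterion that is easier to meet (Valiant, 1984). A class is *efficiently PAC learnable* if some algorithm, given examples drawn independently from any distribution, returns with probability at least $1-\delta$ an efficiently computable hypothesis of error at most $\epsilon$. Its time must be polynomial in $1/\epsilon$, $1/\delta$, and given bounds on word length and on the size of the target's description, including its alphabet. The hypothesis may take any form.

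## 3. Cascades of Tier-based Processes

A cascade turns $w_0 = w$ into strings $w_1, \ldots, w_m$ of the same length, and we call $w_\ell$ *level* $\ell$. A process obtains information about other positions by looking along a tier at some level.

**Definition 1 Probe**
A *probe* $p = (\ell, S, \chi, d)$ consists of a level $\ell$, a side $S \in \{L,R\}$, a colouring $\chi$ of $\Delta$, and a depth $d \geq 1$. Its *value* at position $j$ is
$$\mathtt{pref}^d(\chi(\mathtt{side}_S(w_\ell, j))).$$

Depth $d$ corresponds to a window of size $d+1$. A value shorter than $d$ signals the edge of the word.

**Definition 2 Cascade**
A *cascade* is a sequence of $m$ *passes*. Pass $i$ has a direction, rightward or leftward. For each target $a \in \Delta$, it has a finite set $P_i(a)$ of probes and a table. When $w_{i-1}[j] = a$, the table determines $w_i[j]$ from the values of these probes at $j$. Every probe in $P_i(a)$ satisfies one of the following:

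- it has level $i-1$;
- it has level $i$ and looks to the side already processed, which is $L$ for a rightward pass and $R$ for a leftward pass.

The cascade computes $f(w) = w_m$. It is *simple* if every $P_i(a)$ is empty or consists of one probe of depth 1.

Probes of level $i-1$ give simultaneous application, and probes of level $i$ give iterative application. Consider a single simple rightward pass whose probes read its own output. This is precisely a strongly target-specified function of Burness and McMullin (2021a), with window 2, in which each input symbol contributes one output symbol and the word end contributes nothing. Simple cascades therefore include all compositions of these functions, their mirror images and their input-oriented counterparts.

As an invented example, take the following three passes.

1. Raise *e* to *i* if the preceding vowel is high, iterating rightward.
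2. Change *s* to *ʃ* if the following vowel is *i*.
3. Centralize *i* to *ɨ* at the end of the word.

We obtain /use/ → *usi* → *uʃi* → [uʃɨ]. The first pass feeds the second, and the third counterbleeds it. The *i* that triggers palatalization appears in neither the input nor the output.

## 4. Traceable and Overt Cascades

The trigger in this example can nevertheless be recovered, since /e/ can reach [ɨ] only by way of *i*. We now make this property precise. Definitions 3 to 5 are relative to the lexicon $W$.

**Definition 3 Derivation and traceability**
For $w \in W$ and a position $j$, the sequence $c = (w_0[j], \ldots, w_m[j])$ is a *derivation* from $c_0$ to $c_m$. We say that $y$ is *derivable* from $x$ if there is a derivation from $x$ to $y$. A cascade is *traceable* if there is at most one derivation from $x$ to $y$ for all $x$ and $y$.

Suppose, for instance, that segments are bundles of features and that no feature is rewritten by more than one pass. Each feature then has its underlying value before that pass and its surface value afterwards, so the cascade is traceable. This holds whatever the order of the passes and whichever features their probes read. Traceability thus allows all four classical interactions in the same grammar.

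The learner needs less than this. A derivation has to be recoverable only to the extent that some probe can see it.

**Definition 4 Overtness**
A cascade is *overt* if, for each of its probes $p = (\ell,S,\chi,d)$, the colour $\chi(c_\ell)$ is the same for all derivations $c$ from $x$ to $y$. When $y$ is derivable from $x$, we write $\bar\chi_p(x,y)$ for this colour, which may be $\lambda$.

An input symbol may undergo many processes, so its output may depend on many tiers. Far fewer of them need bear on the choice between two *particular* outputs.

**Definition 5 Contrast, fork, stage and width**
A *contrast* is a pair $\kappa = (x,\{y,y'\})$ with $x \in \Sigma$ and distinct $y,y' \in \Delta$.

- A pair $(i,a)$ is a *fork* of $\kappa$ if some derivation from $x$ to $y$ and some derivation from $x$ to $y'$ first differ at level $i$, and both have $a$ at level $i-1$.
- The *stage* $\mathtt{st}(\kappa)$ is the largest $i$ in a fork of $\kappa$, or 0 if there is no fork.
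- The set $P(\kappa)$ is the union of $P_i(a)$ over the forks $(i,a)$ of $\kappa$.

The *width* of the cascade is the maximum, over all contrasts $\kappa$, of the summed depths of the probes in $P(\kappa)$.

A contrast has stage 0 exactly when at least one of its two outputs is not derivable from its input. A traceable cascade is overt, and each of its contrasts has at most one fork. Hence **a simple traceable cascade has width at most 1**, however many passes and tiers it contains.

Samala shows why the more general definitions are useful. As described by Burness and McMullin (2021a), /s/ palatalizes immediately before [t], [n] or [l], but regressive sibilant harmony takes priority. Let pass 1 perform palatalization with a probe of level 0. Let pass 2 run leftward and perform harmony with a probe of level 2. Then /s-net-us/ → *ʃnetus* → [snetus].

The two sibilants of this word have the derivations (s, ʃ, s) and (s, s, s), so the cascade is not traceable. It is overt, because its probes read only the first and last levels, and it has width 2. Its Duke-of-York derivation is vacuous. If some other process treated the temporary *ʃ* differently from an unchanged *s*, overtness would fail.

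## 5. Learning a Single Contrast

Fix an overt cascade of width at most $r$. We first show that each contrast is decided by its own probes.

**Lemma 6 Forks decide contrasts**
Let $\kappa = (x,\{y,y'\})$. Among positions in words of $W$ whose input is $x$ and whose output is $y$ or $y'$, the output is a function of the values of the probes in $P(\kappa)$.

**Proof** Take one such position with output $y$ and another with output $y'$. Their derivations agree at level 0 and differ at level $m$, so they first differ at some level $i \geq 1$. Let $a$ be their common symbol at level $i-1$. Then $(i,a)$ is a fork of $\kappa$. The table for $a$ in pass $i$ gave different results at the two positions, so some probe in $P_i(a) \subseteq P(\kappa)$ has different values there. ■

These probes read hidden levels. Overtness lets them read input-output pairs instead, but during prediction the outputs are unknown too. With processes in both directions, there may be no position whose output can be settled first. The next lemma resolves this difficulty: an incorrect output is as good as the correct one if their derivations can separate late enough.

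**Lemma 7 Stand-ins**
Let $p$ be a probe of level $\ell$, and let $y \neq y'$. If $\mathtt{st}(x,\{y,y'\}) > \ell$, then $y$ and $y'$ are both derivable from $x$, and $\bar\chi_p(x,y) = \bar\chi_p(x,y')$.

**Proof** The contrast has a fork $(i,a)$ with $i > \ell$. There are therefore derivations $c$ from $x$ to $y$ and $c'$ from $x$ to $y'$ that agree below level $i$. In particular $c_\ell = c'_\ell$. If $\chi$ is the colouring of $p$, overtness gives $\bar\chi_p(x,y) = \chi(c_\ell) = \chi(c'_\ell) = \bar\chi_p(x,y')$. ■

We also need to learn a binary choice that depends on at most $r$ symbols from unknown tiers. For $r=1$, one can start with every symbol on the tier and discard symbols that lead to contradictions, as Burness and McMullin (2019) do. For larger $r$, we discard sequences of symbols in the same way. Let $\Gamma$ be any alphabet, and let $N$ be the number of strings over $\Gamma$ of length at most $r$.

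**Definition 8 Tier tree**
A *tier tree* is a nonempty prefix-closed set $K$ of strings over $\Gamma$ of length at most $r$, called *nodes*, each labelled 0 or 1. A *fresh* tree contains all $N$ strings, each labelled 0.

To compute $\mathtt{key}_K(z)$ for $z \in \Gamma^*$, start with $s = \lambda$ and read $z$ from left to right. On reading $\gamma$, replace $s$ by $s\gamma$ if $s\gamma \in K$, and otherwise skip $\gamma$. The key is the final $s$, and the tree's *answer* on $z$ is the label of the key.

A *correction* is made only when the answer on some $z$ is wrong. With $s = \mathtt{key}_K(z)$, it acts as follows:

- if $s$ has label 0, the label becomes 1;
- if $s$ has label 1 and $s \neq \lambda$, then $s$ and all its extensions are removed;
- if $s$ has label 1 and $s = \lambda$, the tree *fails*.

Each node is the key of at most two corrections. A tree therefore receives at most $2N$ corrections, including the one at which it fails, whatever data it is given.

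**Lemma 9 No failure**
Let $\chi_1,\ldots,\chi_h$ be colourings of $\Gamma$, where $h \geq 0$, and let $d_1+\cdots+d_h \leq r$. Put
$$\mathtt{val}(z) = (\mathtt{pref}^{d_1}(\chi_1(z)), \ldots, \mathtt{pref}^{d_h}(\chi_h(z))).$$
Suppose that a tree starts fresh and that, across all its corrections, the right answer on $z$ is a function of $\mathtt{val}(z)$. Then the tree never fails.

**Proof** Note that $\mathtt{val}(z\gamma)$ is determined by $\mathtt{val}(z)$ and $\gamma$. Let $K^*$ consist of the strings in which every symbol changes $\mathtt{val}$. That is, $\lambda \in K^*$, and $s\gamma \in K^*$ exactly when $s \in K^*$ and $\mathtt{val}(s\gamma) \neq \mathtt{val}(s)$. Every change lengthens some component of $\mathtt{val}$, so these strings have length at most $r$. The fresh tree thus contains $K^*$.

We claim that if $K \supseteq K^*$ and $\mathtt{key}_K(z) \in K^*$, then $\mathtt{val}(z) = \mathtt{val}(\mathtt{key}_K(z))$. Let $s$ be the node reached after a prefix $u$ of $z$, and assume inductively that $\mathtt{val}(u) = \mathtt{val}(s)$. For the next symbol $\gamma$ we have $\mathtt{val}(u\gamma) = \mathtt{val}(s\gamma)$, which suffices if $\gamma$ is appended. If $\gamma$ is skipped, then $s\gamma \notin K$ and hence $s\gamma \notin K^*$. But $s \in K^*$, since it is a prefix of the final key. So $\mathtt{val}(s\gamma) = \mathtt{val}(s)$, which proves the claim.

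As long as $K \supseteq K^*$, all corrections with a given key $s \in K^*$ therefore have the same right answer. After one of them the label of $s$ is that answer, so there is no second. Removals are thus triggered only at nodes outside $K^*$, whose extensions also lie outside $K^*$. The inclusion $K \supseteq K^*$ is preserved. Since $\lambda \in K^*$, the tree never fails. ■

## 6. Learning a Cascade

The learner keeps a tier tree $\mathtt{tree}(\kappa)$ and a positive integer $\mathtt{round}(\kappa)$ for every contrast $\kappa$. The tree says how to decide the contrast, and the integer says when to do so. The trees use the alphabet $\Gamma = \{L,R\} \times \Sigma \times \Delta$. Given an input $w$ of length $k$, a provisional output $v$ and a position $j$, they read

$$
\begin{aligned}
\mathtt{context}(w,v,j) = {}& (L,w[j-1],v[j-1]) \cdots (L,w[1],v[1]) \\
& \cdot\, (R,w[j+1],v[j+1]) \cdots (R,w[k],v[k]).
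\end{aligned}
$$

Prediction, shown in Algorithm 1, proceeds by elimination. Every position starts with all of $\Delta$ as its candidate outputs. The learner sweeps across the word, rightward in odd rounds and leftward in even rounds. When a contrast is scheduled and both of its outputs are still candidates, they meet in a *duel* and the loser is removed. The least remaining candidate at each position serves as its provisional output.

```
Function predict(w):
    for each position j do C_j ← Δ
    for t = 1, ..., max_κ round(κ) do
        for each position j, in the direction of round t, do
            for each κ = (w[j], {y, y'}) with y < y' and round(κ) = t do
                if y ∈ C_j and y' ∈ C_j then
                    v ← (min C_1) ... (min C_|w|)
                    z ← context(w, v, j)
                    if tree(κ) answers 0 on z then C_j ← C_j − {y'}
                    else C_j ← C_j − {y}
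    return (min C_1) ... (min C_|w|)
```
**Algorithm 1:** Prediction by elimination. Contrasts are listed in a fixed order.

No set $C_j$ becomes empty, since every duel has a survivor. No two candidates at a position both survive to the end, since they would have met in their contrast's round. A wrong prediction therefore means that some duel removed a correct output. Algorithm 2 corrects the first such duel. If the tree responsible fails, its contrast is postponed by one round and learned anew.

```
Function learn():
    for each contrast κ do
        round(κ) ← 1;  tree(κ) ← a fresh tree
    for each example (w, u) do
        if predict(w) ≠ u then
            find the first duel that removed u[j] from C_j, for any j
            let κ be its contrast and z its context string
            correct tree(κ) on z
            if tree(κ) fails then
                round(κ) ← round(κ) + 1;  tree(κ) ← a fresh tree
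```
**Algorithm 2:** Learning by postponement.

It remains to show that postponement stops. The following numbers are used only in the analysis.

**Definition 10 Deadline**
Let $i_1 < \cdots < i_q$ be the distinct positive stages of contrasts. If $\mathtt{st}(\kappa) = 0$, put $\mathtt{due}(\kappa) = 1$. If $\mathtt{st}(\kappa) = i_g$, let $\mathtt{due}(\kappa)$ be whichever of the rounds $2g$ and $2g+1$ runs in the direction of pass $i_g$.

Contrasts of equal stage have equal deadlines, and a strictly smaller stage gives a strictly smaller deadline.

**Lemma 11 Correct readings**
Suppose that $\mathtt{round}(\kappa') \leq \mathtt{due}(\kappa')$ for every contrast $\kappa'$. Consider a duel for $\kappa$ at position $j$ of a word $w \in W$, held in round $\mathtt{due}(\kappa)$, before which no correct output has been removed. Let $z$ be its context string. For $p = (\ell,S,\chi,d) \in P(\kappa)$, define a colouring of $\Gamma$ by

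$$\chi'_p(S',x,y) = \begin{cases} \bar\chi_p(x,y) & \text{if } S' = S \text{ and } y \text{ is derivable from } x,\\ \lambda & \text{otherwise.}\end{cases}$$

Then $\mathtt{pref}^d(\chi'_p(z))$ is the value of $p$ at $j$ in the target cascade.

**Proof** Put $i = \mathtt{st}(\kappa)$. The probe $p$ belongs to a pass numbered at most $i$, so $\ell \leq i$. Let $j'$ be any position on side $S$ of $j$. Let $x$ be its input, $y$ its correct output, and $\hat y$ its provisional output at the time of the duel. It suffices to show that
$$\chi'_p(S,x,\hat y) = \chi(w_\ell[j']).$$

If $\hat y = y$, this is the definition of $\bar\chi_p$. Otherwise put $\kappa' = (x,\{y,\hat y\})$. Both $y$ and $\hat y$ are still in $C_{j'}$, so the algorithm has not yet reached $\kappa'$ at position $j'$. We show that this forces $\mathtt{st}(\kappa') > \ell$. Suppose instead that $\mathtt{st}(\kappa') \leq \ell$. There are two cases.

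- If $\mathtt{st}(\kappa') < i$, then $\mathtt{round}(\kappa') \leq \mathtt{due}(\kappa') < \mathtt{due}(\kappa)$. So $\kappa'$ was reached at $j'$ in an earlier round.
- If $\mathtt{st}(\kappa') = i$, then $\ell = i$. Hence $p$ belongs to pass $i$ and looks to the side which that pass has already processed. The current round runs in the direction of pass $i$, so it has already finished with $j'$. Since $\mathtt{round}(\kappa') \leq \mathtt{due}(\kappa') = \mathtt{due}(\kappa)$, the contrast $\kappa'$ was reached at $j'$ in this round or an earlier one.

Both cases are contradictions. Thus $\mathtt{st}(\kappa') > \ell$. By Lemma 7, $\hat y$ is derivable from $x$ and $\bar\chi_p(x,\hat y) = \bar\chi_p(x,y) = \chi(w_\ell[j'])$. ■

The colourings $\chi'_p$ depend only on the target cascade and the lexicon. Changes to other trees may alter the provisional outputs that a tree sees, but they do not alter what it must learn once it has reached its deadline. For this reason a correction to one contrast never requires the others to be restarted.

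**Lemma 12 Deadlines are met**
On any sequence of examples, Algorithm 2 maintains $\mathtt{round}(\kappa) \leq \mathtt{due}(\kappa)$ for every $\kappa$.

**Proof** The inequalities hold initially. Consider the first postponement that would violate one, say for $\kappa$. The tree that fails was fresh when $\mathtt{round}(\kappa)$ took the value $\mathtt{due}(\kappa)$, and all the inequalities held throughout its life.

Every correction to this tree came from the first duel, in some prediction, that removed a correct output. Lemma 11 applies to that duel. Moreover, the correct output at its position is one of the two outputs of $\kappa$. By Lemmas 6 and 11, the right answer across all these corrections is a function of
$$(\mathtt{pref}^{d_p}(\chi'_p(z)))_{p \in P(\kappa)},$$
where $d_p$ is the depth of $p$. This includes the case of stage 0, where $P(\kappa)$ is empty and the right answer is constant. The depths sum to at most $r$, so by Lemma 9 the tree cannot fail. This is a contradiction. ■

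**Theorem 13** *Given $\Sigma$, $\Delta$ and $r$, Algorithm 2 learns every overt cascade of $m$ passes and width at most $r$ with mistake bound*
$$M = 2n^3\,(2\min(m,n^3)+1)\,(2n^2)^r.$$
*Its time on an input $w$ is polynomial in $|w|$, $n$ and $(2n^2)^r$. In particular, with $r=1$ it learns every simple traceable cascade in polynomial time with at most $4(2m+1)n^5$ mistakes.*

**Proof** There are at most $n^3/2$ contrasts, so the number $q$ in Definition 10 is at most $\min(m,n^3)$. By Lemma 12, each contrast uses at most $2q+1$ trees. Each tree receives at most $2N \leq 4(2n^2)^r$ corrections, and each mistake causes one correction. Multiplying gives the bound.

A prediction takes at most $2q+1$ rounds, each of which inspects at most $n^2$ contrasts per position. It contains $(n-1)|w|$ duels, each of which reads a string shorter than $w$. Creating or correcting a tree touches at most $N$ nodes. The last statement holds because simple traceable cascades are overt and have width at most 1. ■

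The learner need not know $r$ in advance. It can try $r = 1, 2, \ldots$, starting over whenever some round number exceeds $n^3+1$. By Lemma 12 this never happens once $r$ reaches the true width. The total number of mistakes remains polynomial in $n$ for each fixed width.

Standard conversions (Angluin, 1988; Goldman and Mathias, 1996) now give PAC learning, as well as identification from a characteristic set of the kind used in grammatical inference (de la Higuera, 1997).

**Corollary 14 Random samples and characteristic sets**
For each fixed $r$, overt cascades of width at most $r$ are efficiently PAC learnable. There is also a polynomial-time algorithm that returns a hypothesis consistent with any finite sample from such a cascade. For each target and lexicon, there is a set of at most $M$ examples whose presence in the sample makes this hypothesis correct on all of $W$.

**Proof** For the first claim, run Algorithm 2 until one hypothesis is right on $\lceil \epsilon^{-1}\ln((M+1)/\delta)\rceil$ consecutive fresh examples. At most $M+1$ hypotheses are tried. One with error above $\epsilon$ passes the test with probability at most $\delta/(M+1)$.

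Given a finite sample, repeatedly feed Algorithm 2 the example with the length-lexicographically least input on which it is currently wrong. This stops after at most $M$ steps with a consistent hypothesis.

Now apply the same procedure to the set of all examples. It selects a set $S_0$ of at most $M$ examples and ends with a hypothesis that is correct on $W$. On any sample containing $S_0$, induction on the steps shows that the procedure makes exactly the same selections. ■

The characteristic set is bounded in its number of examples. No learner can also bound their lengths by a polynomial in the size of the cascade. To see this, let $\Sigma = \{a_0\}$ and $\Delta = \{a_0,\ldots,a_m\}$. Let pass $i$ run rightward and change $a_{i-1}$ to $a_i$ when the preceding symbol on the tier $\{a_{i-1},a_i\}$ at level $i$ is $a_{i-1}$. This changes every second $a_{i-1}$, so the last pass affects only words of length at least $2^m$. The cascade is simple and traceable with or without that pass, and no shorter word distinguishes the two functions.

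## 7. Untraceable Derivations

We now show that traceability marks an exact boundary among a natural family of restrictions, namely those on which segments may change into which.

**Definition 15 Change graph**
The *change graph* of a cascade is a directed multigraph on $\Delta$. For each pass $i$, target $a$, and symbol $b \neq a$ that the table for $a$ in pass $i$ can return, it has one edge from $a$ to $b$. A directed multigraph is a *multitree* if for all vertices $a$ and $b$ there is at most one walk from $a$ to $b$. Walks are sequences of edges, and the empty walk counts.

The changes in a derivation form a walk, and each edge records the pass that made the change. A cascade whose change graph is a multitree is therefore traceable on every lexicon. Any other graph can be used to conceal a computation.

**Lemma 16 Concealing a circuit**
Let $G$ be a finite loopless directed multigraph that is not a multitree. For all $k$ and $s$ there are an alphabet and polynomial-time maps $\alpha \mapsto w_\alpha$ and $\alpha \mapsto u_\alpha$ on $\{0,1\}^k$ with the following property. For every circuit $C$ with $k$ inputs and $s$ NOR gates, some simple cascade of size polynomial in $k+s$ satisfies
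$$f(w_\alpha) = u_\alpha \cdot C(\alpha) \quad \text{for all } \alpha \in \{0,1\}^k.$$
Its number of passes depends only on $G$, and its change graph is a disjoint union of copies of subgraphs of $G$.

**Proof** We first choose two walks $P$ and $Q$ from a vertex $a$ to a vertex $b$. If $G$ has a directed cycle, let $P$ be a simple cycle through $a = b$, and let $Q$ be empty.

Otherwise, take two distinct paths with the same endpoints. Let $a$ be the vertex at which they first take different edges, and let $b$ be the next vertex of the first path that lies on the second. Their portions $P$ and $Q$ from $a$ to $b$ share no edge and no interior vertex. In both cases, let $a' \neq a$ be the second vertex of $P$.

The alphabet contains symbols $X_1,\ldots,X_k$, the symbols 0 and 1, and a separate copy of the vertices of $P \cup Q$ for each $g \in \{1,\ldots,s\}$. Write $a_g$, $a'_g$ and $b_g$ for the copies of $a$, $a'$ and $b$. Let $X_\alpha$ list the symbols $X_h$ with $\alpha_h = 1$, and put
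$$w_\alpha = X_\alpha\, a_1 \cdots a_s\, 0, \qquad u_\alpha = X_\alpha\, b_1 \cdots b_s.$$
These strings do not depend on $C$.

Number the gates of $C$ in topological order. Pass 1 runs rightward, with probes that look left at level 1. The tier for target $a_g$ contains $X_h$ for each input $h$ wired into gate $g$, and $a'_{g'}$ for each gate $g'$ wired into gate $g$. The table changes $a_g$ to $a'_g$ exactly when the probe finds nothing. By induction on $g$, this happens exactly when gate $g$ has value 1. The tier for target 0 is $\{a'_o\}$, where $o$ is the output gate, and 0 changes to 1 exactly when the probe finds that symbol. The last symbol thus becomes $C(\alpha)$.

The remaining passes have no probes. For each edge of $P$ after the first, in order, one pass performs that change in every copy. These passes carry each $a'_g$ to $b_g$ and leave any remaining $a_g$ alone. Then one pass for each edge of $Q$, in order, carries each remaining $a_g$ to $b_g$ and leaves $b_g$ alone.

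The output is $u_\alpha \cdot C(\alpha)$. The change graph consists of $s$ copies of $P \cup Q$, the edge $0 \to 1$, and $k$ isolated vertices. ■

We use the standard fact that if one-way functions exist, then polynomial-size Boolean circuits are not efficiently PAC learnable by any form of hypothesis (Valiant, 1984; Goldreich et al., 1986; Håstad et al., 1999).

**Theorem 17** *Let $\mathcal G$ be a class of finite loopless directed multigraphs closed under isomorphism, subgraphs and disjoint unions. Consider the simple cascades whose change graphs lie in $\mathcal G$.*

1. *If every member of $\mathcal G$ is a multitree, these cascades are learnable in polynomial time with $O(mn^5)$ mistakes, and are efficiently PAC learnable.*
2. *Otherwise, an efficient PAC learner for them yields one for all Boolean circuits. No such learner exists if there are one-way functions.*

**Proof** Part 1 follows from Theorem 13 and Corollary 14.

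For part 2, apply Lemma 16 to a member of $\mathcal G$ that is not a multitree. The resulting change graphs lie in $\mathcal G$ by the closure assumptions. Every circuit can be rewritten with NOR gates at polynomial cost and padded to a given size $s$. Each labelled assignment $(\alpha, C(\alpha))$ can then be converted into the example $(w_\alpha, u_\alpha \cdot C(\alpha))$ without knowledge of $C$. Run the cascade learner on these examples, and predict $C(\alpha)$ by the last symbol of its output on $w_\alpha$. This prediction is right whenever the cascade prediction is. ■

When $G$ is the Duke-of-York cycle $a \to a' \to a$, the hard cascade has only two passes. It is a strongly target-specified function followed by an unconditional merger of segments. On the lexicon of words $w_\alpha$, its only contrast with a fork is $(0,\{0,1\})$, so it has width 1. Overtness therefore cannot be dropped from Theorem 13 if one-way functions exist.

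That construction uses a separate cycle for each gate. Our last result shows that one cycle already causes difficulty, and that the width must be restricted as well.

**Proposition 18 One feeding derivation, or unbounded width**
An efficient PAC learner for either of the following classes yields one for DNF formulas.

1. Simple three-pass cascades whose only changes are $A \to B$, then $0 \to 1$, then $B \to A$.
2. Simple overt cascades whose only change is $0 \to 1$. Here formulas with $t$ terms require width at most $t$.

**Proof** Let $\varphi$ have terms $T_1,\ldots,T_t$, viewed as sets of literals.

For part 1, use the symbols $\#, A, B, 0, 1$ and a symbol $(g,l)$ for each $g \leq t$ and each literal $l$. Encode an assignment $\alpha$ by $t$ blocks followed by 0. Block $g$ consists of $\#$, then every $(g,l)$ such that $l$ is false under $\alpha$, then $A$.

Pass 1 uses the tier $\{\#\} \cup \{(g,l) \mid l \in T_g\}$ and changes $A$ to $B$ when the nearest tier symbol to its left is $\#$. This happens in block $g$ exactly when $\alpha$ satisfies $T_g$. Pass 2 changes 0 to 1 if there is a $B$ to its left. Pass 3 changes every $B$ back to $A$.

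For part 2, encode $\alpha$ by the list of its false literals followed by 0. Pass $g$ uses the tier $T_g$ and changes 0 to 1 if no tier symbol lies to its left. Only literals are coloured and literals never change, so the cascade is overt. It has at most $t$ probes, each of depth 1.

In both cases the encoding depends only on $\alpha$ and $t$, and the output is the input with its last symbol replaced by $\varphi(\alpha)$. Examples and predictions therefore convert as in Theorem 17. ■

Daniely and Vardi (2021) show that if local pseudorandom generators with arbitrary polynomial stretch exist, then DNF formulas with $k$ variables and $t(k)$ terms are not efficiently PAC learnable for any $t(k) \to \infty$. Under that assumption both classes are hard. Moreover, no polynomial-time learner can handle all overt cascades once the permitted width tends to infinity with the alphabet, however slowly.

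## 8. Discussion and Conclusion

Independence is not needed for the efficient learning of multiple tier-based processes. Length-preserving processes may run in either direction, use overlapping tiers, and interact transparently or opaquely to any depth. It is enough that the underlying and surface values of a segment reveal how it was seen by each process, and that each choice between two outputs involves boundedly many tier symbols. This answers the closing question of Burness and McMullin (2021a) for a class that includes their Samala example. The function need not be total, and the mistake bound holds whether or not the data contain a characteristic set.

The results also bear on typology. A vacuous Duke-of-York derivation is compatible with overtness and costs only width. A feeding one can hide a conditioning segment, and three rules of this shape are as hard to learn as DNF formulas. This agrees with the asymmetry claimed by McCarthy (2003). It further suggests looking at two distinct routes from one segment to another, since Lemma 16 shows that these conceal information just as well as a return to the starting point. The hardness results are worst-case statements about classes with growing alphabets. They do not imply that any individual pattern, such as those discussed by Rasin (2019), is unlearnable.

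The positive result has two main limitations. It requires aligned examples, whereas Burness and McMullin (2021a) can infer an alignment from their characteristic set. It also returns a schedule of pairwise decisions in place of the original rules, so it need not recover the tiers or the ordering that a linguist would write down. Whether unaligned deletion and insertion can be handled on arbitrary data, and when a short list of rules can be extracted from the learned schedule, remain open.
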